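# How Often Does Gradient Descent Miss the Edge of Stability? Three Regimes in Coupled Scalar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On deep scalar networks, gradient descent (GD) started near a slightly too sharp minimum ends at sharpness just below $2/\eta$. We ask what fraction of *all* converging, too sharp initializations behave this way. We study a product of $p$ equal large weights and $q$ equal small weights, with $p,q$ even, as $\eta\to0$. The initialization is uniform over the converging points of a strip in which gradient flow would end at sharpness between $2/\eta$ and $4/\eta$. The initial loss is unrestricted. For $p<2q$, the fraction that misses the edge is exponentially small, and we find its rate function. For $2q\le p\le 2q(q-1)$ it is polynomially small, and we find its exponent and constant. For $p>2q(q-1)$ it tends to one. In the last two regimes the misses concentrate at a second, explicit sharpness of order $o(1/\eta)$. They reach it through a single step that exchanges the large and the small weights.

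## 1 Introduction

Neural networks trained by GD with step size $\eta$ tend to operate at sharpness (largest Hessian eigenvalue) close to $2/\eta$, the edge of stability (Cohen et al., 2021). Zhu et al. (2023) reproduced this in the four-layer scalar network with coupled weights $(x,x,y,y)$. They proved *sharpness concentration*: all initializations in a local region converge to minima of sharpness in $(2/\eta-20\eta/3,\,2/\eta)$. They also observed that the full convergence region has a fractal-looking boundary, and that models of higher degree concentrate when at least two weights are small.

This suggests a global question. Draw a point at random from the too sharp part of the convergence region, including all its thin pieces. **How likely is GD to miss the edge, and where does it end when it does?**

The answer depends on the ratio between the numbers of large and small layers. Adding large layers can destroy sharpness concentration, although concentration continues to hold near the minima.

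### 1.1 Our Results

We consider $\mathcal L(w)=\frac12(1-w_1\cdots w_{p+q})^2$, initialized with $p$ weights equal to $x$ and $q$ weights equal to $y$. Here $p,q\ge2$ are fixed even integers. We sample $(x,y)$ uniformly from the converging points of a strip in which gradient flow would end at sharpness between about $h_1/\eta$ and $h_2/\eta$, where $2<h_1<h_2<4$. A *miss* is convergence to sharpness at most $s/\eta$, for a fixed $s\in(0,2)$. All statements are for $\eta\to0$.

**Theorem 1.1 (Exponential Concentration, Informal).** *If $p<2q$, a miss has probability $\exp(-(I(s)+o(1))\,\eta^{-1-q/p})$ for an explicit $I(s)>0$.*

**Theorem 1.2 (Breakdown of Concentration, Informal).** *If $2q\le p\le2q(q-1)$, the probability of a miss is asymptotic to an explicit constant times a power of $\eta$. If $p>2q(q-1)$, it tends to one. In both cases a typical miss ends at sharpness $(1+o(1))\,p\,(\eta x^{2p+4q-2})^{1/p}$.*

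All three regimes occur with two small layers.

| Network output | Probability of a miss | Sharpness after a typical miss |
|---|---|---|
| $x^2y^2$ | $\exp(-\Theta(\eta^{-2}))$ | $(s-o(1))/\eta$ |
| $x^4y^2$ | $\Theta(\eta^{1/8})$ | $\Theta(\eta^{-5/8})$ |
| $x^6y^2$ | $1-o(1)$ | $\Theta(\eta^{-1/3})$ |

For $x^2y^2$ we also show that the interval of Zhu et al. is valid on all but an exponentially small fraction of the converging points in the strip, and we identify the exponent (Corollary 3.1).

### 1.2 Related Works

Zhu et al. (2023) is the starting point. We borrow their model, and their idea of freezing the slow coordinate to obtain a one-dimensional map. Kreisler et al. (2023) treat uncoupled scalar networks and moderate step sizes. They show that the sharpness of the gradient flow solution decreases on an invariant set where it is at most $2\sqrt2/\eta$. They obtain convergence near the edge provided the loss is small once this sharpness is just below $2/\eta$. They also observe numerically that high-loss initializations can end well below the edge. Our theorems quantify this failure in the coupled case.

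Ahn et al. (2022), Wang et al. (2023) and Gan (2026a) prove convergence near the edge for families of losses $\ell(xy)$. MacDonald et al. (2025), MacDonald and Vidal (2026) and Gan (2026b) analyze neighborhoods of manifolds of minima. These results concern specified regions of initialization, rather than the distribution of outcomes over the convergence region.

The closest global result is due to Liang and Montúfar (2025). For the degree-2 model they determine the convergence region up to a null set. They show that near its boundary every interval of stable sharpness values is reached with positive probability. They use the covering structure of the GD map, and we likewise work with inverse branches. Their result describes the support of the final sharpness in degree 2. Ours gives its probabilities in higher degree.

The frozen one-dimensional maps below are studied by Chen et al. (2024) in the cubic case and by Hofmann (2026) for general even depth. Trajectories that follow a repelling branch of a slow–fast system are known as canards (Benoît et al., 1981), and the misses in Theorem 1.1 are of this kind. Gess and Heydecker (2026) apply large deviations to loss spikes caused by SGD noise, whereas here only the initialization is random. To our knowledge, the rate function, the two thresholds and the second concentration point are new.

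## 2 Preliminaries and Notations

### 2.1 Gradient Descent on Two Blocks of Scalars

Let $n=p+q$, $\pi=x^py^q$ and $g=\eta\pi(\pi-1)$. Equal weights stay equal, so GD is the polynomial map
$$F(x,y)=(x-g/x,\;y-g/y).$$
It fixes the axes pointwise and commutes with sign changes. We therefore work in $Q=(0,\infty)^2$ and write $(x',y')=\Phi(x,y)$ for $F(x,y)$ with signs removed. A prime on a variable denotes its next value. Expanding gives
$$x'^2-y'^2=(x^2-y^2)\Big(1-\frac{g^2}{x^2y^2}\Big).\tag{1}$$

At a global minimum the sharpness of the $n$-layer network is $S=p/x^2+q/y^2$. Call the minimum *stable* if $S\le2/\eta$. Near a minimum, $\pi'-1=(1-\eta S+o(1))(\pi-1)$. So an orbit can converge to an unstable minimum only by hitting $\pi=1$ exactly. Since $\det DF$ is a nonzero polynomial, preimages of null sets are null, and such orbits form a null set.

Let $\mathcal C\subset Q$ be the set of points that converge to a stable global minimum, and let $S_\infty$ be the sharpness of the limit. Up to a null set, $\mathcal C$ is the whole convergence region in $Q$.

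### 2.2 Reparameterization and Sampling

Define
$$h=q\eta x^{2p/q},\qquad z=x^{p/q}y,\qquad \varepsilon=\eta^{1+q/p},$$
$$\psi(z)=z^{q-1}(z^q-1)/q,\qquad f_h(z)=z-h\psi(z).$$
Then $\pi=z^q$, and
$$y^2=\frac{q\eta z^2}{h},\qquad \frac{g}{y^2}=\frac{h\psi(z)}{z},\qquad \frac{\eta}{x^2}=\varepsilon\Big(\frac qh\Big)^{q/p},\qquad \eta x^{2n-2}=\varepsilon^{1-q}\Big(\frac hq\Big)^{q(n-1)/p}.\tag{2}$$
The update is exactly
$$h'=h\,|1-g/x^2|^{2p/q},\qquad z'=|f_h(z)|\,|1-g/x^2|^{p/q}.\tag{3}$$
The area element is $dx\,dy=c_\eta h^\alpha\,dh\,dz$, where $\alpha=\frac q{2p}-\frac32$ and $c_\eta$ is a constant times a power of $\eta$. At a minimum with $h$ of order one, $\eta S=h+O(\varepsilon)$.

**Definition 1 (Sampling).** Fix $2<h_1<h_2<4$ and let $\Omega=\{(x,y)\in Q:h_1\le h\le h_2\}$. We write $\mathbb P$ for normalized Lebesgue measure on $\mathcal C\cap\Omega$.

The strip places no condition on $y$. Lemmas 1 and 5 show that $\mathcal C\cap\Omega$ has finite positive area and that $y=o(x)$ on it. Gradient flow conserves $x^2-y^2$, so from these points it would end at sharpness $(h+o(1))/\eta$.

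We write $|A|$ for area, $a\sim b$ for $a/b\to1$, and $a\asymp b$ for $a=\Theta(b)$. Limits are taken as $\eta\to0$ with all other parameters fixed.

## 3 Final Sharpness over the Convergence Region

### 3.1 Two Ways to Miss the Edge

We first describe the mechanisms informally.

**Riding the boundary.** Let $\zeta(h)>1$ solve $h\psi(\zeta)=2\zeta$, so that $f_h(\zeta)=-\zeta$. This 2-cycle is repelling, with expansion per step
$$\mu(h)=h\psi'(\zeta(h))-1\ge5.$$
Points with $z<\zeta(h)$ are trapped and end at the edge. A point very close to the cycle keeps oscillating even after $h$ falls below 2. Each step lowers $h$ by about $\varepsilon v(h)$, where
$$v(h)=4p\,\zeta(h)^2(q/h)^{q/p},$$
and costs a factor $\mu(h)$ in area. The total cost of reaching $h=s$ is $e^{-I(s)/\varepsilon}$, with
$$I(s)=\int_s^{h_1}\frac{\log\mu(h)}{v(h)}\,dh.$$

**Swapping the blocks.** Far outside the trap lies a band on which $g\approx x^2$. One step from this band nearly annihilates $x$ and makes $y$ large. The minimum next to the landing point has sharpness about
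$$S_*(x)=p\,(\eta x^{2p+4q-2})^{1/p},\qquad\text{and (2) gives}\qquad \eta S_*\asymp\varepsilon^{(p-2q+1)/p}.\tag{4}$$
This minimum is stable precisely when $p\ge2q$. The band then has width $\omega(h)\varepsilon^\gamma$ in the $z$ coordinate, where
$$\gamma=\frac{q-1}{p-1}-\frac1{2q},\qquad \omega(h)=\frac{2^{1/(2p-2)}}{q}\Big(\frac hq\Big)^{\frac1{2p}-\frac{q(n-1)}{p(p-1)}}.$$
When $\gamma<0$, the band is wider than the trap.

### 3.2 The Three Regimes

**Theorem 3.1 (Exponential Concentration).** *Let $p,q\ge2$ be even with $p<2q$. For every $s\in(0,2)$,*
$$\lim_{\eta\to0}\ \varepsilon\log\mathbb P(\eta S_\infty\le s)=-I(s).$$

Since $I$ is strictly decreasing, every interval $(s_1,s_2]\subset(0,2)$ is reached, with rate $I(s_2)$. Also $I(2)>0$, so even a slight miss has a cost of order $1/\varepsilon$. For the four-layer model this holds down to misses of size $O(\eta)$.

**Corollary 3.1 (The Four-Layer Model).** *For $p=q=2$,*
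$$\lim_{\eta\to0}\ \eta^2\log\mathbb P\Big(S_\infty\notin\big(\tfrac2\eta-\tfrac{20}3\eta,\ \tfrac2\eta\big)\Big)=-\int_2^{h_1}\frac{h^2\log(h+5)}{16(h+4)}\,dh.$$

**Theorem 3.2 (Breakdown of Concentration).** *Let $p,q\ge2$ be even with $p\ge2q$. For every $s\in(0,2)$,*
$$\mathbb P(\eta S_\infty\le s)\sim\frac{K\varepsilon^\gamma}{1+K\varepsilon^\gamma},\qquad K=\frac{\int_{h_1}^{h_2}\omega(h)h^\alpha\,dh}{\int_{h_1}^{h_2}\zeta(h)h^\alpha\,dh}.$$
*Here $\gamma>0$ if $p\le2q(q-1)$, and $\gamma<0$ otherwise. Conditionally on $\eta S_\infty\le s$, the ratio $S_\infty/S_*(x_0)$ tends to 1 in probability.*

The swap band has large initial loss, of order $1/\varepsilon$. The threshold at $p=2q$ remains visible when the initial loss is bounded.

**Corollary 3.2 (Bounded Initial Loss).** *In the setting of Theorem 3.2, fix $Z>\zeta(h_1)$. There is a constant $C$ such that $\mathbb P(\eta S_\infty\le s\mid z_0\le Z)\ge\eta^C$ for all small $\eta$.*

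The proofs are in the appendix. A converging orbit must enter the trap, ride its boundary, or swap (Appendix A). Trapped orbits do not miss, and riding orbits have the cost $I(s)$ (Appendix B). Appendix C measures the orbits that swap. For $p<2q$ this requires an induction over all scales, since an orbit may swap many times. Appendix D combines the estimates.

## 4 Discussion and Future Works

Lemma 5 shows that trapped orbits concentrate at the edge for every even $p$ and $q$. Under $\mathbb P$, however, $\eta S_\infty\to2$ in probability if and only if $p\le2q(q-1)$. So concentration near the minima does not determine what a typical converging run does.

Our results are asymptotic in $\eta$ and concern area on the plane of coupled initializations. The swap cancels all large weights at once, and we make no claim about volume in the uncoupled parameter space. Odd multiplicities also remain open. They include the borderline case $p=2q-1$, in which (4) places the landing point at sharpness of order $1/\eta$.

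## A Global Structure of Bounded Orbits

Let $\eta\le1$ and $R=\eta^{-1/(2n-2)}$. By (2), $x/R\to\infty$ when $h$ stays in a compact subset of $(0,\infty)$. The lemmas of this section also hold with $(x,p)$ and $(y,q)$ exchanged.

**Lemma 1 (Stay or Swap).** *Every point of a bounded orbit has $\min(x,y)<2R$. If such a point has $x\ge8R$, its next step is of exactly one of two types.*

- *A* stay*: $y'<2R$. Then $|g|\le8R^2$.*
- *A* swap*: $x'<2R$. Then $|g/x^2-1|<2R/x$ and $y'\ge x^2/(4R)$.*

*Proof.* If $x,y\ge2R$, then $g\ge\eta\pi^2/2$, so both $g/x^2$ and $g/y^2$ are at least $2^{2n-3}\ge32$. Both coordinates then grow geometrically forever. This proves the first claim, and applying it to $(x',y')$ gives the two cases.

In a stay, $|g|\le y(y+y')\le8R^2$. In a swap, $|x-g/x|<2R$, so $g\ge3x^2/4$ and $y'\ge3x^2/(8R)-2R\ge x^2/(4R)>2R$. ∎

Put $k=\eta\pi(2\pi-1)$, so that $x\,\partial_xg=pk$ and $y\,\partial_yg=qk$. Then
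$$\det DF=1-\frac{pk-g}{x^2}-\frac{qk-g}{y^2}-\frac{g(nk-g)}{x^2y^2},\qquad \frac{qk-g}{y^2}=h\psi'(z).\tag{5}$$

**Lemma 2 (An Inverse Branch).** *On $\{g>y^2\}$ the map $F$ is injective and $|\det DF|\ge2g/y^2>2$. In particular $|\{g>y^2\}\cap\Phi^{-1}A|\le|A|$. Moreover, $\Phi$ maps $\mathcal B=\{y^2<g<x^2\}$ bijectively onto $Q$, and its inverse $B$ satisfies $|BA|\le|A|/2$.*

*Proof.* When $g>0$ we have $k\ge2g$, so (5) gives $-\det DF\ge3g/y^2-1\ge2g/y^2$.

Fix $(a,b)$ with $b<0$. For $t>0$ let $x(t),y(t)$ be the positive solutions of $x-t/x=a$ and $y-t/y=b$. Preimages of $(a,b)$ correspond to solutions of
$$\eta\,\frac{\pi(t)}t\,(\pi(t)-1)=1.$$
Here $x(t)$ increases, and $d\log y/d\log t=t/(t+y^2)>1/2$. Hence $\pi(t)/t$ and $\pi(t)-1$ both increase strictly, and there is at most one solution. If $a>0$, the left side is negative for small $t$ and tends to infinity, so a solution exists. It lies in $\mathcal B$.

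The area bounds follow by change of variables, counting the two signs of $a$ in the first bound. ∎

**Lemma 3 (Runaway Orbits Swap).** *Fix $\delta>0$. Suppose a bounded orbit starts with $g/y^2\ge2+\delta$ and with $x_0/R$ sufficiently large. Then it makes finitely many stays, all from points of $\mathcal B$, and then swaps. Before the swap, $x=x_0(1-O(R^2/x_0^2))$.*

*Proof.* Consider a stay with $x\ge x_0/2$ and $g/y^2\ge2+\delta$. It starts in $\mathcal B$, since $g\le8R^2<x^2$. It multiplies $y$ by at least $1+\delta$. It multiplies $x^p$ by at least $(1-32R^2/x_0^2)^p\ge(1+\delta)^{-1/2}$. So $\pi$ and
$$g/y^2=\eta x^{2p}y^{2q-2}(1-1/\pi)$$
both increase, and $g$ grows by a factor at least $(1+\delta)^2$.

As $g\le8R^2$ in every stay, there are finitely many consecutive such steps, and their values of $g$ sum to $O(R^2)$. Thus $x$ loses $O(R^2/x_0)$ in total, which maintains $x\ge x_0/2$. ∎

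## B The Trap and Its Boundary

Note that $\psi(z)/z$ increases on $[1,\infty)$. So $\zeta(h)$ is well defined and strictly decreasing, and $|f_h(z)|<z$ for $1<z<\zeta(h)$. The bound $\mu\ge5$ follows from $z\psi'(z)\ge(2q-1)\psi(z)$.

**Lemma 4 (The Frozen Map).**

*(a) For $0<h<4$, we have $M(h):=\max_{[0,1]}f_h<\zeta(h)$.*

*(b) For $0<h\le2$, every orbit of $|f_h|$ starting in $(0,1]$ tends to 1. Every orbit starting in $[0,\zeta(h))$ hits 0 or tends to 1.*

*Proof.* (a) Since $M$ is nondecreasing, it suffices to show $M(4)\le\zeta(4)$. For $q=2$ both equal $\sqrt2$.

For $q\ge4$ and $w=z^q\le1$, concavity gives $z\le1-(1-w)/q$ and $z^{q-1}\le w^{3/4}\le(1+3w)/4$. Hence $f_4(z)\le1+3w(1-w)/q\le z_1:=1+3/(4q)$. Finally,
$$4\psi(z_1)/z_1\le\tfrac4q\,e^{3(q-2)/(4q)}(e^{3/4}-1)<2,$$
because the middle expression is below $1.63$ for $q=4$ and below $1.58$ for $q\ge6$. So $z_1<\zeta(4)$.

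(b) The derivative $\psi'(z)=z^{q-2}((2q-1)z^q-(q-1))/q$ has one positive zero $z_c<1$. On $(z_c,\infty)$ it is positive and strictly log-concave, and $\psi'(1)=1$. Let $\chi$ be the inverse of $\psi$ on $[z_c,\infty)$. The function $\psi'\circ\chi$ has derivative $(\log\psi')'\circ\chi$, so it is strictly concave. Its reciprocal $\chi'$ is therefore strictly convex, with $\chi'(0)=1$. This gives
$$\chi(u)-\chi(-u)>2u\qquad\text{for }0<u\le-\psi(z_c).$$

Let $0<a<1$, $u=-\psi(a)$ and $b=f_h(a)=a+hu>a$. Since $a\le\chi(-u)$, we get $b<\chi(u)$. If $b>1$, then $\psi(b)<u$, and so $f_h(b)>a$. Thus the continuous function $r(a)=\min(1,b,f_h(b))$ satisfies $r(a)>a$ on $(0,1)$.

By concavity of $f_h$ on $[1,\infty)$, we have $r(a)\le f_h(z)<z$ for $z\in(1,b]$. So after a visit to $a$ the orbit stays positive, and its next visit to $(0,1)$, if any, is at least $r(a)$. If there are infinitely many visits, they tend to 1, and so do the iterates between them. Otherwise an orbit that avoids 0 eventually stays in $[1,\zeta(h))$, where it decreases to 1. ∎

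**Lemma 5 (Trapped Orbits Do Not Miss).** *Let $s\in(0,2)$ and let $\mathcal K$ be a compact subset of $\{s<h<4,\ 0\le z<\zeta(h)\}$. For small $\eta$, almost every point of $\mathcal K$ lies in $\mathcal C$ and satisfies $s<\eta S_\infty\le h_0+O(\varepsilon)$.*

*Proof.* By Lemma 4(a) and a finite cover, we may assume $\mathcal K\subset\{h<\bar h,\ z\le Z\}$ with $M(\bar h)<Z<\zeta(\bar h)$. On the box $[s,\bar h]\times[0,Z]$ we have $|f_h(z)|\le Z-c$ for some $c>0$. By (2) and (3), on this box
$$h'=h+O(\varepsilon|z-1|),\qquad z'=|f_h(z)|\,(1+O(\varepsilon|z-1|)).\tag{6}$$
By (1), the quantity $H=q\eta(x^2-y^2)^{p/q}=h+O(\varepsilon)$ is nonincreasing. So the orbit stays in the box as long as $h\ge s$. Discard the null set of orbits that hit $z=0$ or $z=1$.

*Step 1: reaching $z\approx1$.* Choose $\sigma\in(s,2)$ below all values of $h$ on $\mathcal K$, and fix a small $\delta>0$. Suppose $H\le\sigma$ at some time. At the first such time, $h=\sigma+O(\varepsilon)$.

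By Lemma 4(b) and compactness, there is $T$ with two properties. Within $T$ steps of $|f_\sigma|$, each point of $[0,Z]$ enters $[0,\delta)\cup(1-\delta,1+\delta)$. Within $T$ steps, each point of $[\delta,1/2]$ enters $(1-\delta,1+\delta)$. By continuity, both properties hold for GD when $h$ is close to $\sigma$ and $\eta$ is small.

While $0<z<\delta$, both $x$ and $y$ increase. So $h$ increases while $H$ decreases, and both remain $\sigma+O(\varepsilon)$. There is no fixed point with $0<z\le\delta$, so the orbit leaves this zone, into $[\delta,1/2]$. In all cases it reaches $|z-1|<\delta$ with $h=\sigma+O(\varepsilon)$.

*Step 2: convergence.* Since $|f_\sigma'(1)|=|1-\sigma|<1$, (6) shows that $|z-1|$ then decays geometrically and $h$ moves by a further $O(\varepsilon)$. Hence $H\ge\sigma-O(\varepsilon)$ forever, whether or not $H$ ever reaches $\sigma$.

So $x^2-y^2$ has a positive limit, and (1) gives $g/y\to0$. This means that $\psi(z)\to0$ and the steps tend to zero, so $z\to0$ or $z\to1$. The first is impossible, because $z$ increases on $(0,1)$. The orbit therefore converges to a minimum, which is stable because $z=1$ was never hit. There $\eta S_\infty=\lim H+O(\varepsilon)$, which gives both bounds. ∎

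Write $\mathcal M_s$ for the set of points of $\mathcal C\cap\Omega$ with $\eta S_\infty\le s$.

**Lemma 6 (Riding the Boundary).** *Fix $s\in(0,2]$ and a small $\delta>0$. Let $\mathcal N=\{s/2\le h\le h_2,\ |z-\zeta(h)|\le\delta\}$. Let $\mathcal R$ be the set of points of $\Omega$ whose orbit stays in $\mathcal N$ at all times before it reaches $h<s+\delta$. For small $\eta$, we have $\mathcal N\subset\mathcal B$ and*
$$|\mathcal R|\le e^{-(I(s)-C\delta)/\varepsilon},\qquad\text{and, if }s<2,\qquad|\mathcal M_s|\ge e^{-(I(s)+C\delta)/\varepsilon},$$
*where $C$ does not depend on $\delta$.*

*Proof.* On $\mathcal N$ we have $g/y^2=2+O(\delta)$ and $g/x^2=O(\varepsilon)$, so $\mathcal N\subset\mathcal B$. By (2), (3) and (5),
$$h-h'=\varepsilon v(h)(1+O(\delta)),\qquad|\det DF|=\mu(h)(1+O(\delta)).$$
An orbit segment in $\mathcal N$ that lowers $h$ from $a$ to $b$ therefore has $t=O(1/\varepsilon)$ steps. By a Riemann sum,
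$$\log|\det D\Phi^t|=\frac1\varepsilon\Big(\int_b^a\frac{\log\mu}{v}\,dh+O(\delta)\Big).\tag{7}$$

For the upper bound, split $\mathcal R$ according to the first time $t$ at which $h<s+\delta$. On each piece $\Phi^t$ is injective by Lemma 2, and its image has area $O(c_\eta)$. Apply (7) and sum over $t$. Powers of $\eta$ are absorbed in $e^{\delta/\varepsilon}$.

For the lower bound, we first show that each point $(h',z')\in\mathcal N$ with $h'\le h_1$ has a preimage in $\mathcal N$. For $|u-\zeta(h')|\le\delta/2$, put $g=\eta u^q(u^q-1)$, let $x>0$ solve $x-g/x=x'$, and set $y=ux^{-p/q}$. This point has $z=u$ and $h=h'+O(\varepsilon)$ with $h>h'$, so it lies in $\mathcal N$. Its image has first coordinate $x'$ and $z$-coordinate $-f_{h'}(u)+O(\varepsilon)$. Since $\mu\ge5$, the intermediate value theorem gives a $u$ for which this equals $z'$.

Now let $A=\{s-2\delta\le h\le s-\delta,\ \delta/2\le\zeta(h)-z\le\delta\}$. By Lemma 5, applied with $s/2$, almost every point of $A$ converges with $\eta S_\infty\le s$. Pull each point back inside $\mathcal N$ until $h\ge h_1$. It then lies in $\Omega$, with $h=h_1+O(\varepsilon)$. The number of pullbacks is $O(1/\varepsilon)$, so it is constant on a subset of $A$ of area at least $c\varepsilon|A|$. Apply (7) to this subset. ∎

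## C Orbits That Swap

Fix $0<a<b$. Let $\mathcal S[a,b]$ be the set of points of $\mathcal C$ with $h\in[a,b]$ whose next step is a swap. It lies in the band $\mathcal G=\{h\in[a,b],\ x'<2R\}$. Uniformly on $\mathcal G$ we have $g\sim x^2$. Hence $\pi\sim x/\sqrt\eta\to\infty$, $k\sim2g$, and
$$y\sim Y:=(\eta x^{2p-2})^{-1/(2q)},\qquad y'\sim V:=x^2/Y.\tag{8}$$
By (2), $V/x=x/Y\to\infty$. Also $S_*=pV^{2q/p}$.

### C.1 Landing near a Stable Minimum

**Lemma 7.** *If $p\ge2q$, then $|\mathcal S[a,b]|\sim c_\eta\varepsilon^\gamma\int_a^b\omega(h)h^\alpha dh$. Outside a subset of relative area $o(1)$, its points satisfy $S_\infty\sim S_*(x)$.*

*Proof.* Define $W=W(x)$ by $\eta W^{2p-2}V^{2q}=2$. Then
$$W/x=2^{1/(2p-2)}(\eta x^{2n-2})^{-1/(p-1)},\qquad W/R\asymp(V/R)^{-q/(p-1)}\to0.$$
On $\mathcal G$ we have $\partial_y(x-g/x)=-qk/(xy)\sim-2qx/Y$. So for fixed $x$ and any constant $\lambda>0$, the set $\{y:x'\le\lambda W\}$ has length $\sim\lambda WY/(qx)$. Multiplying by $x^{p/q}$ and using (2), its length in $z$ is $\sim\lambda\omega(h)\varepsilon^\gamma$.

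It remains to prove the following two claims for each small $\delta>0$. In them, $(x_1,y_1)$ is the landing point, and $W,V,S_*$ keep their values from the swap point.

*Claim 1: almost every orbit with $x_1\le(1-\delta)W$ converges, with $S_\infty\sim S_*$.*

While $\pi>1$, the quantity $m=g/x^2$ lies in $(0,\eta x^{2p-2}y^{2q})$. The upper bound is at most $2-2\delta$ at the landing point. Hence $x'=x|1-m|\le x(1-\delta m)$. Both coordinates decrease, so the bound persists. We get $g=mx^2\le W(x-x')/\delta$, so the values of $g$ sum to at most $W^2/\delta$. As $y'^2\ge y^2-2g$, we keep $y\sim V$. If $\pi>1$ forever, the orbit converges monotonically to a minimum.

Otherwise, outside a null set, it enters $0<\pi\le1$. There $x\le1<y$, and by (4),
$$\eta\pi(p/x^2+q/y^2)\le n\eta\,\pi^{2/p}/x^2=n\eta y^{2q/p}\le1.$$
It follows that $\pi\le\pi'\le\pi e^{1-\pi}\le1$. Both coordinates are now nondecreasing. By (1) and $x\le1$, the value of $y^2$ grows by at most 1 in total. So the orbit again converges to a minimum with $y\sim V$. The sharpness of such a minimum is $\sim pV^{2q/p}=S_*=o(1/\eta)$.

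*Claim 2: the points of $\mathcal S[a,b]$ with $x_1\ge(1+\delta)W$ have area $o(WY)$.* This suffices, because the main term has order $WY$. (Each of $x,Y,V,W$ varies by a bounded factor over $h\in[a,b]$.)

At the point $(W,V)$ we have $\pi^{2-2/p}=2p/(\eta S_*)\to\infty$. So the landing point satisfies $g/x_1^2\ge2+\delta$. By Lemma 3 with the roles exchanged, the orbit swaps again, from a point with
$$y\asymp V,\qquad x<2R,\qquad|g/y^2-1|<2R/y.$$
Since $\partial\log g/\partial\log x\ge1$ where $g>0$, each section of this set at fixed $y$ has length $O(R^2/V)$. Its area is thus $O(R^2)$. By Lemma 2 with the roles exchanged, the possible landing points also have area $O(R^2)$.

The first swap is at most two-to-one and has Jacobian at least $2g/y^2\sim2x^2/Y^2$. So the points in question have area $O(R^2Y^2/x^2)$. Relative to $WY$, this is
$$O\big(R^2/(VW)\big)=O\big((V/R)^{q/(p-1)-1}\big)=o(1).\qquad∎$$

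### C.2 Landing near an Unstable Minimum

**Lemma 8.** *If $p<2q$, then $\varepsilon\log|\mathcal S[a,b]|\to-\infty$.*

*Proof.* Let $L_0$ be half the minimum of $V$ over $h\in[a,b]$. By (2) and (8), the quantities $L_0/R$, $\varepsilon L_0^2/\eta$ and $\eta L_0^{2p/q}$ tend to infinity. By (4) and $p\le2q-2$, so does $\eta L_0^{2q/p}$. In particular all stable minima have $\max(x,y)<L_0/4$.

Let $\mathcal C_J$ be the set of points of $\mathcal C$ that reach $\max(x,y)<L_0/2$ within $J$ steps. We show that for small $\eta$, for all $J$ and all $L\ge L_0$,
$$|\mathcal C_J\cap\{L\le\max(x,y)\le2L\}|\le e^{-L^2/(32\eta)}.\tag{9}$$
Letting $J\to\infty$ and summing over dyadic $L$ gives $|\mathcal C\cap\{\max(x,y)\ge L_0\}|\le2e^{-L_0^2/(32\eta)}$. By Lemma 2 the same bound holds for $\mathcal S[a,b]$, which proves the lemma.

We prove (9) by induction on $J$. For $J=0$ the set is empty. We bound the part with $x>y$ by half the right side. The other part is symmetric. All constants and $o(1)$ terms below are uniform in $J$ and $L$.

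Work in $U=[L/2,3L]\times(0,2R)$, where $h\to\infty$ uniformly. With $\pi_0=1/(10q)$, divide $U$ into four zones:
$$\text{low: }\pi\le\pi_0,\qquad\text{fold: }\pi_0<\pi<\tfrac34,\qquad\text{core: }\tfrac34\le\pi<2,\qquad\text{outer: }\pi\ge2.$$
For $\pi<2$, (2) and (5) give
$$\det DF=1-h\psi'(z)+o(hz^{q-2}).\tag{10}$$
By Bézout's theorem, each point has at most $4(2n-1)^2$ preimages under $\Phi$ at which $\det DF\ne0$.

*Step 1: low runs.* For $A\subset\{\pi>\pi_0\}$, let $\Lambda A$ be the set of points that reach $A$ after $\ell\ge0$ steps, all taken from low points. We claim $|\Lambda A|\le C|A|$.

First, $\Phi$ is injective on the low zone. Parameterize a level curve of $x'$ by $\pi\in(0,\pi_0]$. Along it $x$ decreases, with $d\log x/d\pi=O(\eta/x^2)$. So both $y=(\pi/x^p)^{1/q}$ and $-g/y=\eta\pi^{1-1/q}(1-\pi)x^{p/q}$ increase strictly, and hence so does $y'$.

Next put $m=-g/y^2=\eta x^py^{q-2}(1-\pi)$ and $\beta=q-\frac74$. On the low zone, (10) gives $\det DF\ge1+(\beta+\frac12)m$. Since $y'=y(1+m)$ and $|g|/x^2=o(\min(m,1))$, consecutive low points satisfy $m'\le m(1+m)^\beta$. This implies $1/m\le1/m'+\beta$.

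The last low point of a run has $m\ge1$. Otherwise it would have $\pi\ge2^{-q-1}\pi_0$, which forces $m\asymp h\to\infty$. So a run of length $\ell\ge1$ has Jacobian at least
$$\prod_{j=0}^{\ell-1}\Big(1+\frac{\beta+1/2}{1+\beta j}\Big)\ge c\,\ell^{1+1/(2\beta)}.$$
The reciprocals are summable, which proves the claim.

*Step 2: core steps.* On the core, (10) gives $|\det DF|\ge ch\to\infty$. So the operator $PA=\text{core}\cap\Phi^{-1}(\Lambda A)$ satisfies $|PA|\le|A|/e$ for small $\eta$.

*Step 3: fold steps.* For fixed $x$, (2) and (5) show that $h^{-1}\det DF$ tends to $-\psi'$ in $C^1$ as a function of $z$ on the fold range, uniformly in $x$. There $\psi'$ has a single zero, which is simple. So for $\tau\le1$, the fold points with $|\det DF|\le\tau$ have area at most $CL\tau$. Therefore
$$|\text{fold}\cap\Phi^{-1}A|\le CL\tau+C|A|/\tau.\tag{11}$$

*Step 4: induction.* Take a point of $\mathcal C_{J+1}$ with $x\in[L,2L]$, and let $N=\lfloor L^2/(16\eta)\rfloor$. Follow it until its $N$th visit to the core or its first visit to the fold or outer zone.

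Until then all steps are stays, so $x\le3L$ by (1). Low steps increase $x$, and each core step lowers it by at most $4\eta/L$, so $x\ge3L/4$. The orbit must eventually leave $U$, so one of the two stopping events occurs.

A fold point is followed by an outer point, since $z'\ge ch$. An outer point has $g/y^2\ge3$, so Lemma 3 applies. The orbit swaps while $x\ge L/2$, and lands at $y'\ge L^2/(16R)\ge4L$. The landing point thus lies in $E=\mathcal C_J\cap\{\max(x,y)\ge4L\}$. By the induction hypothesis, $|E|\le2e^{-L^2/(2\eta)}$.

Let $E_1$ be the set of outer points that lead to $E$ in this way, and let $E_2=\text{fold}\cap\Phi^{-1}E_1$. Lemma 2 gives $|E_1|\le2|E|$. Then (11) with $\tau=e^{-L^2/(4\eta)}$ gives $|E_2|\le CLe^{-L^2/(4\eta)}$. The starting point lies in
$$\Lambda P^{N-1}(\text{core})\ \cup\ \bigcup_{j\ge0}\Lambda P^j(E_1\cup E_2).$$
This set has area at most $CL^2e^{-L^2/(16\eta)}+CLe^{-L^2/(4\eta)}\le\frac12e^{-L^2/(32\eta)}$, which completes the induction. ∎

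## D Proofs of the Main Results

Fix $s$ and a small $\delta$. Follow a point of $\mathcal C\cap\Omega$ until the first time $t\ge0$ at which $h<s+\delta$ or $|z-\zeta(h)|>\delta$. This time is finite, because $h$ falls at a rate of order $\varepsilon$ in $\mathcal N$. There are three cases.

1. If $h<s+\delta$, the point lies in $\mathcal R$.
2. If $h\ge s+\delta$ and $z<\zeta(h)-\delta$, the orbit is trapped. For $s<2$, Lemma 5 gives $\eta S_\infty>s$ outside a null set.
3. If $h\ge s+\delta$ and $z>\zeta(h)+\delta$, Lemma 3 places the point in
$$\mathcal W=\mathcal S[h_1,h_2]\ \cup\ \bigcup_{j\ge1}B^j\mathcal S[s,h_2].$$

So for $s<2$, up to a null set,
$$\mathcal M_s\subset\mathcal R\cup\mathcal W.\tag{12}$$
By Lemmas 1 and 5, $|\mathcal C\cap\Omega|$ lies between two fixed powers of $\eta$.

**Proof of Theorem 3.1.** Lemma 2 gives $|\mathcal W|\le2|\mathcal S[s,h_2]|$, so $\varepsilon\log|\mathcal W|\to-\infty$ by Lemma 8. Combine (12) with both bounds of Lemma 6, and let $\delta\to0$. ∎

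**Proof of Corollary 3.1.** Here $\varepsilon=\eta^2$, $\zeta^2=1+4/h$, $\mu=h+5$ and $v=16(h+4)/h^2$. So the stated integral is $I(2)$. The lower bound follows from Theorem 3.1 by letting $s\uparrow2$.

For the upper bound we use Corollary 3.1 of Zhu et al. (2023). Let $\breve x\sim\eta^{-1/2}$ be the larger coordinate of the minimum with sharpness $2/\eta$. That result states the following, for a large absolute constant $K_0$ and $\eta<K_0^{-2}/(8\cdot10^6)$. If
$$13\eta^{5/4}<x-\breve x<\tfrac15K_0^{-2}\eta^{-1/2}\qquad\text{and}\qquad0<|xy-1|<1/K_0,$$
then GD converges with sharpness in $(2/\eta-20\eta/3,\,2/\eta)$.

Use the three cases with $s=2$. By Lemmas 6 and 8, cases 1 and 3 have total area at most $2e^{-(I(2)-C\delta)/\varepsilon}$.

In case 2, almost every orbit remains in a box from the proof of Lemma 5 and converges to a stable minimum. So $H$ crosses any fixed level $\sigma\in(2,2+\delta)$. Lemma 4(b) holds at $h=2$. For $\sigma$ close enough to 2, Step 1 of Lemma 5 therefore applies with $|f_2|$ as the comparison map. The orbit reaches $0<|z-1|<1/K_0$ with $h=\sigma+O(\varepsilon)$. Since $h=2\eta x^2$ and $z=xy$, this point lies in the region above when $\sigma$ is close to 2 and $\eta$ is small. Let $\delta\to0$. ∎

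**Proof of Theorem 3.2.** Each point of $B\mathcal S[s,h_2]$ makes a stay into $\mathcal S[s,h_2]$, where $z'\to\infty$. By (3) this forces $z\to\infty$, and hence $g/y^2\to\infty$, uniformly. Lemma 2 then gives
$$\sum_{j\ge1}|B^j\mathcal S[s,h_2]|=o(|\mathcal S[s,h_2]|).$$
By Lemma 7,
$$|\mathcal W|\sim|\mathcal S[h_1,h_2]|\sim c_\eta\varepsilon^\gamma\int_{h_1}^{h_2}\omega(h)h^\alpha dh.$$

The set $\mathcal R$ is exponentially smaller. By Lemma 7 and (4), all but a fraction $o(1)$ of $\mathcal S[h_1,h_2]$ lies in $\mathcal M_s$ and has $S_\infty\sim S_*(x_0)$. With (12), this gives $|\mathcal M_s|\sim|\mathcal S[h_1,h_2]|$ and the conditional statement.

Finally, split $\mathcal C\cap\Omega$ by the initial value of $z$. By Lemma 5 it contains almost every point with $z<\zeta(h)-\delta$. The layer $|z-\zeta(h)|\le\delta$ has area $O(\delta c_\eta)$. The remaining part contains $\mathcal S[h_1,h_2]$ and lies in $\mathcal W$. Letting $\delta\to0$,
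$$|\mathcal C\cap\Omega|\sim c_\eta\int_{h_1}^{h_2}\big(\zeta(h)+\varepsilon^\gamma\omega(h)\big)h^\alpha dh.$$
Dividing gives the theorem. ∎

**Proof of Corollary 3.2.** By Lemma 7, the set $A=\mathcal M_s\cap\mathcal S[h_1,(h_1+h_2)/2]$ has area at least a power of $\eta$. Apply $B$ to each of its points until $z\le Z$.

Each preimage makes a stay and has a larger value of $h$ than its image. A preimage with $z>Z$ has $g/y^2\ge h_1\psi(Z)/Z>2$. So by Lemmas 1 and 3, $h$ rises by $o(1)$ in total, and all these points lie in $\mathcal M_s$.

On $\mathcal B\cap\Omega$ the value of $\pi$ is bounded away from 1. Hence $k\le Cg$, and (5) gives $|\det DF|\le Cg/y^2$. At points with $z>Z$ we have $y'/y=g/y^2-1\ge1+c$, and so $|\det DF|\le(y'/y)^{C}$. At the final preimage the Jacobian is bounded.

Since $x^{-p/q}\le y<2R$ throughout, there are $O(\log(1/\eta))$ pullbacks, with total Jacobian at most $\eta^{-C}$. Restricting to the part of $A$ of largest area on which the number of pullbacks is constant gives $|\mathcal M_s\cap\{z\le Z\}|\ge\eta^{C'}$. As $|\mathcal C\cap\Omega|$ is at most a power of $1/\eta$, the corollary follows. ∎
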